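\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{On the number of minimizers of the regularized subproblem\\ with several powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In every dimension, the $p$-regularized subproblem has at most one local non-global minimizer, and its global minimizers share one norm. We determine what remains of these properties when the regularizer is a combination of powers $\|x\|^{p_j}$, $p_j>2$, with a positive leading coefficient. Let $n\ge2$ be the dimension. For regularizers that are polynomials of degree at most $d$ in $\|x\|^2$, where $d\ge3$, the largest possible number of strict local minimizers is exactly $n+2\lfloor (d-1)/2\rfloor$. This number is attained with all the minimizers global. The upper bound comes from iterating the secular function in the complex plane. For real exponents, we show that every fixed regularizer which is not a convex function of $\|x\|^2$ admits $n+2$ isolated global minimizers with $n+1$ different norms, and that its worst-case number of strict local minimizers is linear in $n$. For the cubic-quartic regularization model with a negative cubic coefficient, both $n+2$ and $n+1$ are exact.
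\end{abstract}

\section{Introduction}

Regularized Newton methods obtain their step by minimizing a quadratic model together with a penalty on the step length. The best understood case is
\[
(\text{p-RS})\qquad \min_{x\in\R^n}\ \frac12x^THx+c^Tx+\frac{\sigma}{p}\|x\|^p ,
\]
where $H$ is symmetric, $\sigma>0$ and $p>2$. Hsia, Sheu and Yuan \cite{HSY} proved that all global minimizers of (p-RS) have the same norm and that there is at most one local non-global minimizer. The latter is the counterpart of a theorem of Mart\'{\i}nez \cite{Mar} on the trust region subproblem. Neither conclusion depends on $n$.

We ask how far these conclusions extend to
\begin{equation}\label{RS}
(\text{RS})\qquad \min_{x\in\R^n}\Big\{g(x)=\frac12x^THx+c^Tx+\sum_{j=1}^k\frac{\sigma_j}{p_j}\|x\|^{p_j}\Big\},
\end{equation}
where $2<p_1<\dots<p_k$, $\sigma_k>0$, and the other $\sigma_j$ may have either sign. We write the regularizer as $\frac12\psi(\|x\|^2)$, so that
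\begin{equation}\label{psi}
\psi(s)=\sum_{j=1}^k\frac{2\sigma_j}{p_j}s^{p_j/2},\qquad
P(s):=\psi'(s)=\sum_{j=1}^k\sigma_js^{(p_j-2)/2}.
\end{equation}
When the $p_j$ are even integers, $\psi$ is a polynomial and $g$ is a multi-well potential. The double well potential is the case $\deg\psi=2$. The exponents $(3,4)$ give the cubic-quartic regularization model of Zhu and Cartis \cite{ZC}, which is used in third order tensor methods and whose cubic coefficient may be negative.

Earlier extensions of \cite{HSY} mostly assume that $\psi$ is convex. Zeng and Pong \cite{ZP} study duality in that setting. Song, Xia and Liu \cite{SXL} found, for $n=2$, a convex quartic $\psi$ with two local non-global minimizers. They obtained any prescribed number of them by building a convex $\psi$ from correspondingly many pieces. For the cubic-quartic model, Zhou, Liu, Nie and Tang \cite{ZLNT} proved that the nonzero global minimizers have equal norms whenever their semidefinite relaxation is tight. We know of no earlier example in which a fixed regularizer of the form (\ref{psi}) produces a number of strict local minimizers that grows with $n$. In the other direction, if $\psi$ is a polynomial of degree $d$, the secular equation has degree $2n(d-1)+1$, which gives a bound of order $nd$.

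Our results are the following. Throughout the paper, $n\ge2$.
\begin{itemize}
\item Theorems \ref{thm:poly-low} and \ref{thm:main} ({\it cf.} the one norm and the one local non-global minimizer in \cite{HSY}): Let $d\ge3$. Over all $H$, $c$ and all polynomials $\psi$ of degree at most $d$, the largest number of strict local minimizers of (RS) is
\[
n+2\Big\lfloor\frac{d-1}2\Big\rfloor ,
\]
and the largest number of different norms of global minimizers is $n+\lfloor (d-1)/2\rfloor$. One instance attains both numbers, and all its strict local minimizers are global.
\item Theorem \ref{thm:any-low} ({\it cf.} the examples in \cite{SXL}): For every nonconvex $\psi$ of the form (\ref{psi}), some $H$ and $c$ give at least $n+2$ isolated global minimizers, with at least $n+1$ different nonzero norms.
\item Theorem \ref{thm:real}: For arbitrary real exponents, (RS) has at most $3kn$ strict local minimizers. For a fixed $\psi$, a bound independent of $n$ exists if and only if $\psi$ is convex.
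\item Theorem \ref{thm:cqr} ({\it cf.} the tight case in \cite{ZLNT}): For the cubic-quartic model with a negative cubic coefficient, the largest number of strict local minimizers is $n+2$, and the largest number of norms of global minimizers is $n+1$.
\end{itemize}
We count strict minimizers because even (p-RS) can have a whole sphere of global minimizers. Notice also that convexity of the regularizer in $x$ offers no protection. The function $\|x\|^6-\|x\|^4+\|x\|^2$ is strongly convex, but its last term can be moved into $H$, so its worst case is $n+2$.

The upper bound in Theorem \ref{thm:main} treats the roots of the secular equation as fixed points of a rational map. The idea of counting solutions through Fatou's theorem on attracting fixed points is due to Khavinson and \'Swi\c{a}tek \cite{KS}; see also Khavinson and Neumann \cite{KN}. Our map is a composition of two factors, whose critical points can be counted separately. This turns $nd$ into $O(n+d)$, and the real symmetry of the map then gives the exact constants. For even $d$ we also use the minimum principle for maps with negative Schwarzian derivative, as in Singer \cite{Si}.

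{\bf Notations.} The norm is Euclidean, and $A\succeq0$ means that $A$ is positive semidefinite. The letter $\psi$ always denotes a function of the form (\ref{psi}) on $[0,\infty)$. Adding an affine function to $\psi$ only shifts $H$ by a multiple of $I$ and $g$ by a constant. We use the following standard fact \cite{MS}: if $x\ne0$ minimizes $\frac12x^THx+c^Tx$ among all vectors of the same norm, then
\begin{equation}\label{sphere}
(H+\lambda I)x=-c\quad\Longrightarrow\quad H+\lambda I\succeq0 .
\end{equation}

\section{Construction of Many Global Minimizers}

All our examples come from one lemma. Near an inflection point of $\psi$, the function looks the same at many scales. Each new variable is tuned to one of these scales and creates one more well.

\begin{lem}\label{lem:cascade}
Let $m=n-1$, let $D\ge3$ be an integer, let $A\ge1$, and put $C=16m(8A)^D$. Let $\Psi$ differ from $\psi$ by an affine function. Suppose that $\delta>0$ and $K\ge(4C^2)^m\delta$ are such that $\Psi\ge0$ on $[K,\infty)$ and
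\begin{align}
-\Psi(K-y)&\le A\,y\,(y+\delta)^{D-1}, &&0\le y\le K,\label{hyp1}\\
-\Psi(K-y)&\ge A^{-1}y\,(y+\delta)^{D-1}, &&0\le y\le K/A.\label{hyp2}
\end{align}
Then there are $\beta_i>0$ and $a_i>0$ such that
\[
f(x)=\sum_{i=1}^m\beta_i(x_i-a_i)^2+\Psi(\|x\|^2),\qquad x=(x_0,x_1,\dots,x_m)\in\R^n,
\]
is nonnegative and has finitely many zeros. They include $n$ points with different squared norms in $(0,K)$, and two points of squared norm $s$ for every zero $s\ge K+\delta$ of $\Psi$.
\end{lem}

\begin{proof}
{\it Step 1: the parameters.} Put $T=(K/\delta)^{1/m}\ge4C^2$ and $\ell_i=\delta T^i$ for $0\le i\le m$, so that $\ell_m=K$. For $\tau=(\tau_0,\dots,\tau_m)\in[1/C,C]^{m+1}$, define
\[
\theta_i=\tau_i\ell_i^{D-2}\quad(1\le i\le m),\qquad \eta=\tau_0\delta^{D-1}/\theta_1 .
\]
Then $\theta_1\le\dots\le\theta_m$ and $0<\eta\le C^2\delta/T\le\delta/4$. Let $a_i^2=\ell_i$ for $1\le i<m$, and choose $a_m>0$ so that $\|a\|^2=K+\eta$. Then $a_i^2\ge\ell_i/2$ for $1\le i\le m$. Set $\beta_i=\theta_ia_i^2$ and
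\[
V(y)=\min\Big\{\sum_{i=1}^m\beta_i(x_i-a_i)^2:\ \|x\|^2=K+\eta-y\Big\},\qquad \eta\le y\le K+\eta .
\]

{\it Step 2: estimates for $V$.} For $1\le i\le m$ we claim that
\begin{align}
V(y)&\le\theta_iy^2 &&\text{if } y\le a_i^2,\label{Vup}\\
V(y)&\ge\frac{\theta_iy^2}{16m} &&\text{if } y\ge2(a_1^2+\dots+a_{i-1}^2).\label{Vlow}
\end{align}
For (\ref{Vup}), take $x_0=0$, $x_i=\sqrt{a_i^2-y}$ and $x_j=a_j$ otherwise, and note that $0\le a_i-x_i\le y/a_i$. For (\ref{Vlow}), every feasible $x$ satisfies $\sum_{j\ge1}(a_j^2-x_j^2)\ge y$. Hence
\[
\frac y2\le\sum_{j\ge i}(a_j^2-x_j^2)\le2\sum_{j\ge i}a_j(a_j-x_j)
\le2\sqrt m\Big(\sum_{j\ge i}a_j^2(a_j-x_j)^2\Big)^{1/2},
\]
and (\ref{Vlow}) follows because $\theta_j\ge\theta_i$ for $j\ge i$. In particular $V>0$.

{\it Step 3: one window for each scale.} Let $t_i=4\ell_i$ for $0\le i<m$ and $t_m=K+\eta$. Let $J_0=[\eta,t_0]$ and $J_i=[t_{i-1},t_i]$ for $i\ge1$. Define
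\[
Q(y)=\frac{-\Psi(K+\eta-y)}{V(y)},\qquad G_i(\tau)=\max_{y\in J_i}Q(y).
\]
The function $Q$ is jointly continuous in $(y,\tau)$ and the endpoints of $J_i$ are continuous in $\tau$, so $G_i$ is continuous. We show that
\begin{equation}\label{Gi}
\frac1{C\tau_i}<G_i(\tau)<\frac C{\tau_i},\qquad i=0,\dots,m .
\end{equation}

Let $i\ge1$. On $J_i$ we have $y\ge\delta$ and (\ref{Vlow}) applies. With (\ref{hyp1}) this gives
\begin{equation}\label{Qup}
Q(y)\le\frac{16mA\,2^{D-1}y^{D-2}}{\theta_i}<\frac C{\tau_i}\Big(\frac y{4\ell_i}\Big)^{D-2}\le\frac C{\tau_i}.
\end{equation}
The point $y=\ell_i/(2A)$ lies in $J_i$ and satisfies $y\le a_i^2$ and $y/2\le y-\eta\le K/A$. At this point, (\ref{hyp2}) and (\ref{Vup}) give
\[
Q(y)\ge\frac{(y/2)^D}{A\theta_iy^2}=\frac1{(4A)^{D-1}\tau_i}>\frac1{C\tau_i}.
\]
For $J_0$ we use (\ref{Vup}) and (\ref{Vlow}) with $i=1$. For all $y\in J_0$,
\[
Q(y)\le\frac{16mA(5\delta)^{D-1}}{\theta_1\eta}<\frac C{\tau_0},
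\qquad\text{while}\qquad
Q(2\eta)\ge\frac{\eta\,\delta^{D-1}}{4A\theta_1\eta^2}=\frac1{4A\tau_0}>\frac1{C\tau_0}.
\]
This proves (\ref{Gi}).

{\it Step 4: equal depths.} By (\ref{Gi}), $G_i-1$ is positive on the face $\tau_i=1/C$ of the cube and negative on the face $\tau_i=C$. By the Poincar\'e--Miranda theorem \cite{Ku}, continuous functions with these boundary signs have a common zero. Fix $\tau$ with $G_0=\dots=G_m=1$.

Then $Q\le1$, which means that $f(x)\ge0$ for $\|x\|^2\le K$. For $\|x\|^2\ge K$ both parts of $f$ are nonnegative. Each $J_i$ contains a point $y_i$ with $Q(y_i)=1$, so $f$ has a zero of squared norm $K+\eta-y_i$. By (\ref{Qup}), $Q(t_{i-1})<C^2/T<1$ for $1\le i\le m$, so the $n$ points $y_i$ are distinct. The corresponding squared norms are less than $K$ because $Q(\eta)=0$. They are positive because $\nabla f(0)\neq0$. Finally, if $s\ge K+\delta$ and $\Psi(s)=0$, then $f$ vanishes at the two points $(\pm\sqrt{s-K-\eta},a_1,\dots,a_m)$.

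{\it Step 5: finiteness.} Let $f(x)=0$ and $s=\|x\|^2$. If $s\ge K$, then $x_i=a_i$ for $i\ge1$ and $\Psi(s)=0$, which leaves finitely many points. Suppose $0<s<K$ and put $\lambda=\Psi'(s)$. Stationarity gives $\lambda x_0=0$ and $(\beta_i+\lambda)x_i=\beta_ia_i$. We have $\lambda\ge0$ by (\ref{sphere}), and $\lambda\ne0$ because $s<\|a\|^2$. So $s$ determines $x$. Moreover $\Psi'(s)=\Lambda(s)$, where $\Lambda:(0,K+\eta)\to(0,\infty)$ is the inverse of $\lambda\mapsto\sum_i\beta_i^2a_i^2/(\beta_i+\lambda)^2$. The function $\Psi'-\Lambda$ is analytic and tends to $-\infty$ as $s\to0$. It therefore has finitely many zeros in $(0,K]$.
\end{proof}

Up to a constant, $f/2$ is the objective function of an instance of (RS), and the zeros of $f$ are its global minimizers.

\begin{thm}\label{thm:poly-low}
Let $d\ge3$ be odd. There is an instance of (RS), with $\psi$ a polynomial of degree $d$, whose set of global minimizers is finite, has at least $n+d-1$ points, and contains points of $n+(d-1)/2$ different nonzero norms.
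\end{thm}

\begin{proof}
Let $q=(d-1)/2$ and
\[
\Psi(s)=(s-K)\prod_{l=1}^{q}(s-K-l)^2 .
\]
Then $\Psi\ge0$ on $[K,\infty)$ and $-\Psi(K-y)=y\prod_l(y+l)^2$. So (\ref{hyp1}) and (\ref{hyp2}) hold for every $K>0$ with $D=d$, $\delta=1$ and $A=(q!)^2$. Apply Lemma \ref{lem:cascade} with $K=(4C^2)^m$. The zeros $K+1,\dots,K+q$ of $\Psi$ contribute $2q$ points and $q$ norms.
\end{proof}

The growth with $n$ does not require a specially chosen regularizer.

\begin{thm}\label{thm:any-low}
Suppose $\psi$ is not convex. There are $H$ and $c$ such that the set of global minimizers of (RS) is finite, has at least $n+2$ points, and contains points of $n+1$ different nonzero norms.
\end{thm}

\begin{proof}
There are $0<s_0<s_1$ with $P(s_0)>P(s_1)$. Since $P(s)\to\infty$ as $s\to\infty$, the function $P$ has a largest global minimizer $s_*$ on $[s_0,\infty)$, and $s_*>s_0$. By analyticity,
\[
P(s_*+u)-P(s_*)=\gamma u^{D-1}(1+O(u))
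\]
for some $\gamma>0$ and some odd $D\ge3$. For small $\delta>0$, subtract from $\psi$ its tangent at $s_*+\delta$:
\[
\Psi(s)=\psi(s)-\psi(s_*+\delta)-P(s_*+\delta)(s-s_*-\delta).
\]
Uniformly for bounded $v$,
\[
\Psi(s_*+\delta v)=\frac{\gamma\delta^D}{D}\big(v^D-Dv+D-1+O(\delta)\big).
\]
The polynomial $v^D-Dv+D-1$ is positive at $v=-1$ and tends to $-\infty$ as $v\to-\infty$. Hence there are constants $1<\nu_1<\nu_2$ such that, for all small $\delta$, the function $\Psi$ has a zero $K=s_*-\nu\delta$ with $\nu_1<\nu<\nu_2$.

We verify the hypotheses of Lemma \ref{lem:cascade}. For small $t\ge0$,
\[
\Psi'(K-t)=\gamma(t+\nu\delta)^{D-1}\big(1+O(t+\delta)\big)-\gamma\delta^{D-1}\big(1+O(\delta)\big).
\]
Since $\nu_1>1$, there is an $\varepsilon>0$ such that, for $0\le t\le\varepsilon$ and all small $\delta$, this quantity lies between two fixed positive multiples of $(t+\delta)^{D-1}$. With a larger constant the upper estimate also holds for $\varepsilon\le t\le K$, because $P$ is bounded on $[0,s_*+1]$. Integration over $t\in[0,y]$ gives (\ref{hyp1}) and (\ref{hyp2}) with some $A\ge\max\{1,s_*/\varepsilon\}$ that does not depend on $\delta$.

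For small $\delta$, the function $P$ decreases on $[K,s_*]$ and increases on $[s_*,s_*+\delta]$. So $\Psi'=P-P(s_*+\delta)$ is first positive and then negative on $(K,s_*+\delta)$. As $\Psi$ vanishes at both ends, it is nonnegative on this interval. By the choice of $s_*$, for small $\delta$ we also have $P\ge P(s_*+\delta)$ on $[s_*+\delta,\infty)$. Thus $\Psi\ge0$ on $[K,\infty)$.

Finally $K/\delta\to\infty$ as $\delta\to0$, so Lemma \ref{lem:cascade} applies. The zero $s_*+\delta\ge K+\delta$ of $\Psi$ contributes two points and one norm.
\end{proof}

\section{The Exact Number of Local Minimizers}

In this section we show that Theorem \ref{thm:poly-low} cannot be improved. We begin with a reduction that is valid for all real exponents.

Let $\alpha_1\le\dots\le\alpha_n$ be the eigenvalues of $H$, and let $c_i$ be the coordinates of $c$ in a corresponding orthonormal eigenbasis. Call an instance {\it regular} if the $\alpha_i$ are distinct, all $c_i\ne0$, and $\nabla^2g$ is nonsingular at every critical point. The function $g$ is $C^2$. So, by Sard's theorem, for a fixed $\psi$ almost every $(H,c)$ is regular.

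Given finitely many strict local minimizers, surround them by disjoint closed balls such that $g$ is larger on the boundary of each ball than at its center. Every sufficiently close instance then has a local minimizer inside each ball. It is therefore enough to bound the number of local minimizers for almost every $(H,c)$.

For a regular instance, define
\[
\phi(\lambda)=\sum_{i=1}^n\frac{c_i^2}{(\lambda+\alpha_i)^2},\qquad R(s)=\phi(P(s)).
\]
The secular equation is $R(s)=s$. The next lemma adapts the determinant computation of \cite{Mar,HSY}.

\begin{lem}\label{lem:types}
For a regular instance, $x\mapsto s=\|x\|^2$ is a bijection from the critical points of $g$ onto the positive fixed points of $R$, and $R'(s)\ne1$ at each of them. If $x$ is a local minimizer, then $s$ is of one of the following types:
\begin{itemize}
\item[\rm(I)] $P(s)>-\alpha_1$ and $R'(s)<1$;
\item[\rm(II)] $-\alpha_2<P(s)<-\alpha_1$, $P'(s)>0$ and $R'(s)>1$.
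\end{itemize}
\end{lem}

\begin{proof}
With $\lambda=P(s)$, stationarity reads $(H+\lambda I)x=-c$. Since all $c_i\ne0$, we have $x\neq0$ and $H+\lambda I$ is nonsingular. This gives the bijection. Next, $\nabla^2g(x)=H+\lambda I+2P'(s)xx^T$ and $2x^T(H+\lambda I)^{-1}x=-\phi'(\lambda)$. Hence
\[
\det\nabla^2g(x)=\det(H+\lambda I)\,\big(1-R'(s)\big),
\]
and $R'(s)\neq1$. At a local minimizer the Hessian is positive definite. So $H+\lambda I$ has at most one negative eigenvalue, and if it has one then $P'(s)>0$. The sign of the determinant gives the rest.
\end{proof}

Let $M$ and $L$ be the numbers of positive fixed points of type (I) and of type (II). A regular instance has at most $M+L$ local minimizers.

Let $\Lambda:(0,\infty)\to(-\alpha_1,\infty)$ be the inverse of the decreasing function $\phi|_{(-\alpha_1,\infty)}$. The positive fixed points with $P(s)>-\alpha_1$ are the zeros of
\[
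E(s)=P(s)-\Lambda(s).
\]
At each of them, $E'(s)=(R'(s)-1)/\phi'(P(s))\ne0$. Since $E(0+)=-\infty$ and $E(\infty)=\infty$, there are exactly $2M-1$ zeros,
\begin{equation}\label{alt}
s_1<u_1<s_2<\dots<u_{M-1}<s_M ,
\end{equation}
where the $s_j$ are of type (I), while $R'(u_j)>1$ and hence $P'(u_j)<0$. Let $v_1<\dots<v_L$ be the fixed points of type (II).

For the rest of this section, $\psi$ is a polynomial of degree $d\ge2$. Then $R$ is a real rational map of degree at least two. We call $[u_j,u_{j+1}]$ and $[v_j,v_{j+1}]$ the {\it gaps} of type (I) and of type (II). A gap is {\it monotone} if $P'$ has no zero in it. The other gaps are controlled by the real zeros of $P'$, so the difficulty is to count the monotone ones.

\begin{lem}\label{lem:gap}
On a monotone gap, $R$ is finite and $R'>0$. The interior of the gap contains a fixed point $s^*$ with $0<R'(s^*)<1$. Different monotone gaps have disjoint interiors.
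\end{lem}

\begin{proof}
On a monotone gap $[u_j,u_{j+1}]$ we have $P'<0$. So $P(s)\ge P(u_{j+1})>-\alpha_1$ and $\phi'(P(s))<0$. On a monotone gap $[v_j,v_{j+1}]$ we have $P'>0$. So $P(s)$ stays in $(-\alpha_2,-\alpha_1)$, where $\phi$ is convex, and $\phi'(P(s))\ge\phi'(P(v_j))>0$. In both cases $R'>0$.

The function $R(s)-s$ has only simple zeros in the gap, and it vanishes with positive derivative at both ends. So it has a zero with negative derivative in between. Finally, gaps of the same type do not overlap, and $P'$ has opposite signs on monotone gaps of different types.
\end{proof}

We use the following form of the theorems of Koenigs and Fatou \cite[\S8, in particular Lemma 8.5]{Mi}. Let $R$ be a rational map of degree at least two, and let $s^*\in\mathbb C$ be a fixed point with $\mu=R'(s^*)$, $0<|\mu|<1$. Let $\mathcal A$ be its basin, that is, the set of points $z$ of the Riemann sphere whose iterates $R^{\circ j}(z)$ converge to $s^*$. Then
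\[
\kappa(z)=\lim_{j\to\infty}\mu^{-j}\big(R^{\circ j}(z)-s^*\big)
\]
is holomorphic on $\mathcal A$ and satisfies $\kappa\circ R=\mu\kappa$. For some $\varrho>0$, the local inverse of $\kappa$ that sends $0$ to $s^*$ extends to a continuous map $\chi:\{|w|\le\varrho\}\to\mathcal A$, holomorphic in the open disc, such that $\kappa(\chi(w))=w$ and $\chi(\{|w|=\varrho\})$ contains a critical point of $R$.

\begin{lem}\label{lem:fatou}
Suppose $P'$ has $b$ pairs of non-real conjugate zeros, counted with multiplicity. Then there are at most $n-1+b$ monotone gaps.
\end{lem}

\begin{proof}
Take a monotone gap, and apply the above statement to its fixed point $s^*$. Put $\widehat\R=\R\cup\{\infty\}$. Since $R$ has real coefficients, $\mathcal A$ is invariant under conjugation, $\kappa$ is real on $\mathcal A\cap\widehat\R$, and $\chi$ commutes with conjugation. Thus $\chi([-\varrho,\varrho])$ is a connected subset of $\widehat\R\cap\mathcal A$ that contains $s^*$. The ends of the gap are fixed points, so they are not in $\mathcal A$. Hence $\chi([-\varrho,\varrho])$ lies inside the gap, where $R$ has no critical point.

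It follows that $R$ has a critical point $\zeta=\chi(w)$ with $w\notin\R$. Since $\kappa(R(\zeta))=\mu w\notin\R$, we have $R(\zeta)\notin\widehat\R$. Therefore $\zeta$ and $P(\zeta)$ are finite and non-real, and $\phi'(P(\zeta))P'(\zeta)=0$. So at least one of the following holds:
\begin{itemize}
\item[(a)] $P'$ has a pair of non-real zeros $\zeta,\bar\zeta\in\mathcal A$;
\item[(b)] $\phi'$ has a pair of non-real zeros $\omega,\bar\omega$ with $\phi(\omega),\phi(\bar\omega)\in\mathcal A$.
\end{itemize}
Different monotone gaps have different fixed points $s^*$, and hence disjoint basins. So no pair serves two gaps.

There are at most $b$ pairs of kind (a). The numerator of $\phi'$ is
\begin{equation}\label{Z}
Z(\lambda)=-2\sum_{i=1}^nc_i^2\prod_{l\ne i}(\lambda+\alpha_l)^3,
\end{equation}
which has degree $3n-3$. It has a real zero between any two consecutive poles of $\phi$, since $\phi\to+\infty$ at both. This leaves at most $2n-2$ non-real zeros, and so at most $n-1$ pairs of kind (b).
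\end{proof}

For even $d$ we need one more fact. The Schwarzian derivative of a function $F$ is
\[
SF=\frac{F'F'''-\frac32(F'')^2}{(F')^2}=\Big(\frac{F''}{F'}\Big)'-\frac12\Big(\frac{F''}{F'}\Big)^2 .
\]

\begin{lem}\label{lem:schwarz}
We have $S\phi(\lambda)<0$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $-\alpha_2<\lambda<-\alpha_1$ and $\phi'(\lambda)>0$;
\item[\rm(b)] $\lambda>-\alpha_1$ and $\phi(\lambda)>\phi(\lambda')$ for some $\lambda'\in(-\alpha_2,-\alpha_1)$.
\end{itemize}
\end{lem}

\begin{proof}
The hypotheses and the sign of $S\phi$ are preserved by increasing affine changes of the variable and by positive scalings of $\phi$. So we may assume that $\alpha_1=0$, $\lambda=\pm1$ and $\phi(t)=t^{-2}+F(t)$, where $(-1)^jF^{(j)}\ge0$ on $(-\alpha_2,\infty)$ for all $j$. Put $F_j=(-1)^jF^{(j)}(\lambda)\ge0$. Since $\phi''(\lambda)\ge6$, it suffices to show that $\phi'(\lambda)\phi'''(\lambda)<54$.

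In case (a), $\lambda=-1$ and $\phi'(\lambda)=2-F_1>0$. So $\phi'\phi'''=(2-F_1)(24-F_3)\le48$.

In case (b), $\lambda=1$. Write $\lambda'=-u$ with $u>0$. The hypothesis and Taylor's formula give
\[
1-u^{-2}>F(-u)-F(1)\ge F_1(1+u)+\tfrac16F_3(1+u)^3 .
\]
Thus $u>1$, and division by $1+u$ yields $F_1+\frac23F_3<(u-1)/u^2\le\frac14$. Consequently
\[
\phi'\phi'''=(2+F_1)(24+F_3)\le48+24F_1+16F_3<54 .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $n\ge2$, $d\ge3$, and let $\psi$ be a polynomial of degree at most $d$. Then (RS) has at most $n+2\lfloor(d-1)/2\rfloor$ strict local minimizers, and its global minimizers have at most $n+\lfloor(d-1)/2\rfloor$ different norms. For all such $n$ and $d$, both bounds are attained by an instance in which every strict local minimizer is global.
\end{thm}

\begin{proof}
Both bounds are nondecreasing in $d$, so for the upper bounds we let $d\ge2$ be the exact degree. Consider a regular instance. The polynomial $P'$ has $z=d-2-2b$ real zeros, counted with multiplicity. Let $e_1$ and $e_2$ be the numbers of monotone gaps of type (I) and of type (II).

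At the two ends of a gap, $P'$ has the same strict sign. So a gap that is not monotone contains at least two zeros of $P'$, counted with multiplicity, in its interior. If $M\ge2$, there is a further zero to the right of $u_{M-1}$, because $P'(u_{M-1})<0$ and $P'$ is eventually positive. Hence $2(M-2-e_1)+1\le z$ if $M\ge2$, and $2(L-1-e_2)\le z$ if $L\ge1$. In all cases,
\begin{equation}\label{ML}
M\le e_1+\Big\lfloor\frac{z+3}2\Big\rfloor,\qquad L\le e_2+\Big\lfloor\frac{z+2}2\Big\rfloor .
\end{equation}
By Lemma \ref{lem:fatou}, $e_1+e_2\le n-1+b$. Therefore
\begin{equation}\label{total}
M\le n+\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad M+L\le e_1+e_2+z+2\le n+d-1-b .
\end{equation}
This proves the bound on strict local minimizers for odd $d$.

Let $d$ be even, and suppose that $M+L=n+d-1$. Then $b=0$, $e_1+e_2=n-1\ge1$, and equality holds in (\ref{ML}). In particular $L\ge1$ and $2(L-1-e_2)=z$, so all zeros of $P'$ lie to the right of $v_1$. Thus $P'>0$ on $(-\infty,v_1]$, and every $u_j$ exceeds $v_1$.

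Take a monotone gap $J$ and a point $s\in J$. If $J$ is of type (II), then $\lambda=P(s)$ satisfies condition (a) of Lemma \ref{lem:schwarz}. If $J=[u_j,u_{j+1}]$, then $\lambda>-\alpha_1$ and
\[
\phi(\lambda)=R(s)\ge u_j>v_1=\phi(P(v_1)),
\]
so condition (b) holds. Since $b=0$, the zeros $\xi_i$ of $P'$ are real, and $SP\le(P''/P')'=-\sum_i(s-\xi_i)^{-2}\le0$ on $J$. The chain rule for the Schwarzian derivative gives
\[
SR=(S\phi\circ P)\,(P')^2+SP<0\quad\text{on }J .
\]
On the other hand, $R'>1$ at the ends of $J$ and $R'(s^*)<1$. So $R'$ attains its positive minimum over $J$ at an interior point. There $R''=0$ and $R'''\ge0$, whence $SR\ge0$. This contradiction shows that $M+L\le n+d-2$ for even $d$.

Now take an arbitrary instance and consider the norms of its global minimizers. The squared norm of a critical point satisfies either $P(s)=-\alpha_i$ for some $i$, or $R(s)=s$. Since $R(s)\to0$ as $s\to\infty$, there are finitely many such values. Enclose the spheres that carry global minimizers in disjoint closed shells, using a ball for the radius zero. On the boundaries of these shells, $g$ exceeds its minimum value. For every sufficiently close regular instance, a minimizer over each shell is therefore an interior point. It is a local minimizer that is also optimal on its own sphere, so it is of type (I) by (\ref{sphere}). The first inequality in (\ref{total}) now bounds the number of norms.

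Finally, Theorem \ref{thm:poly-low}, applied to the largest odd integer not exceeding $d$, attains both bounds with isolated global minimizers. By the upper bound, that instance has no other strict local minimizer.
\end{proof}

Together with Theorem \ref{thm:any-low}, this shows that the worst case is exactly $n+2$ for each individual nonconvex polynomial $\psi$ of degree three or four.

\section{(RS) with Real Exponents}

For general exponents $R$ is not rational, and Lemma \ref{lem:fatou} is not available. We first show that the order of growth in Theorem \ref{thm:any-low} is still correct. We then find the exact numbers for the cubic-quartic model.

\subsection{A Linear Upper Bound}

\begin{lem}\label{lem:L}
For a regular instance, $L\le(k+1)/2$.
\end{lem}

\begin{proof}
Put $u=-\alpha_1-\lambda$. Then $\phi=c_1^2u^{-2}+F(u)$, where $F(u)=\sum_{i\ge2}c_i^2(\alpha_i-\alpha_1-u)^{-2}$ has nonnegative Taylor coefficients at $0$. By strict convexity, the part of $(-\alpha_2,-\alpha_1)$ on which $\phi'(\lambda)>0$ corresponds to an interval $0<u<u_0$. On it, $w=\phi^{-1/2}$ increases from $0$ to some $w_0$ and has a nonzero derivative. The inverse function $u(w)$ is analytic on $(0,w_0)$ and satisfies
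\[
u=|c_1|\,w\,\big(1-w^2F(u)\big)^{-1/2}.
\]
By the implicit function theorem it is also analytic at $w=0$. Comparing coefficients recursively gives $u(w)=\sum_{j\ge1}\gamma_jw^j$ with all $\gamma_j\ge0$ and $\gamma_1=|c_1|$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. So this series converges on $[0,w_0)$.

At a fixed point of type (II) we have $\phi'(P(s))>0$. Such a point is therefore a zero of
\[
\widetilde E(s)=\sum_{j=1}^k\sigma_js^{(p_j-2)/2}+\alpha_1+\sum_{j\ge1}\gamma_js^{-j/2},\qquad s>w_0^{-2},
\]
and there $\widetilde E'=(R'-1)/\phi'(P)>0$. So $\widetilde E$ has at least $2L-1$ zeros.

Order the nonzero coefficients of $\widetilde E$ by exponent, and let $W$ be the number of sign changes. Then $W\le k+1$, and $W$ is even since $\sigma_k>0$ and all $\gamma_j\ge0$ with $\gamma_1>0$. Descartes' rule of signs holds for such a series with its usual proof: dividing by a suitable power of $s$ and differentiating removes one sign change and at most one zero. Hence $2L-1\le W$, and by parity $2L\le W\le k+1$.
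\end{proof}

\begin{thm}\label{thm:real}
Every instance of (RS) has at most $3kn$ strict local minimizers, and at most $(k+3)/2$ of them if $\psi$ is convex. Consequently, for a fixed $\psi$, the worst-case number of strict local minimizers is bounded in $n$ if $\psi$ is convex, and lies between $n+2$ and $3kn$ otherwise.
\end{thm}

\begin{proof}
Consider a regular instance. If $\psi$ is convex, then $E$ is strictly increasing, so $M=1$ and Lemma \ref{lem:L} gives the claim.

In general we apply Rolle's theorem, as in the theory of fewnomials \cite{Kh}. Let $\vartheta=s\,d/ds$ and $q_j=(p_j-2)/2>0$. The operator $\prod_j(\vartheta-q_j)$ annihilates $P$. In the variable $\lambda=\Lambda(s)$ we have $\vartheta=(\phi/\phi')\,d/d\lambda$. Here $\phi/\phi'$ is a polynomial divided by the polynomial $Z$ of (\ref{Z}), and it equals $-\lambda/2+O(1)$ at infinity. By induction on $j\ge1$, the function $\vartheta^j\Lambda$ is a polynomial in $\lambda$ divided by $Z^{2j-1}$, and it equals $(-\frac12)^j\lambda+O(1)$ at infinity. Since $\prod_j(-\frac12-q_j)\ne0$, it follows that
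\[
\prod_{j=1}^k(\vartheta-q_j)\,E=\frac{B(\lambda)}{Z(\lambda)^{2k-1}}
\]
for a nonzero polynomial $B$ of degree $(2k-1)(3n-3)+1$.

Each factor $\vartheta-q_j$ lowers the number of positive zeros by at most one. By (\ref{alt}),
\[
2M-1\le k+(2k-1)(3n-3)+1 .
\]
With Lemma \ref{lem:L} we obtain $M+L\le k+\frac32+3k(n-1)\le3kn$. The lower bound is Theorem \ref{thm:any-low}.
\end{proof}

\subsection{The Cubic-Quartic Model}

\begin{thm}\label{thm:cqr}
Let $n\ge2$, $k=2$ and $(p_1,p_2)=(3,4)$, and fix $\sigma_1<0<\sigma_2$. Over all $H$ and $c$, the largest number of strict local minimizers of (RS) is $n+2$, and the largest number of different norms of global minimizers is $n+1$.
\end{thm}

\begin{proof}
The function $\psi$ is not convex, so Theorem \ref{thm:any-low} gives both lower bounds. By Lemma \ref{lem:L}, $L\le1$. It remains to show that $M\le n+1$ for almost every $(H,c)$. The bound on the norms then follows from the shell argument in the proof of Theorem \ref{thm:main}, since $P$ and $R$ are rational functions of $\sqrt s$.

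Completing the square gives $P(r^2)=\sigma_2(r-r_0)^2+P_0$ with $r_0=-\sigma_1/(2\sigma_2)>0$. Put $y=r_0-r$ and $\pi_j(y)=\sigma_2y^2+P_0+\alpha_j$. The secular equation becomes $F(y)=0$, where
\[
F(y)=(y-r_0)^2\prod_{j=1}^n\pi_j(y)^2-N(y),\qquad N(y)=\sum_{j=1}^nc_j^2\prod_{l\ne j}\pi_l(y)^2 .
\]
The polynomial $F$ has degree $4n+2$. For a regular instance, $N(y)>0$ whenever $y^2$ is real, because no two of the $\pi_j$ vanish together. After discarding a null set of instances, we may also assume $F(0)\ne0$.

For real $t$,
\[
\operatorname{Im}F(\mathrm it)=-2r_0t\prod_j\pi_j(\mathrm it)^2 .
\]
If this vanishes at some $t\ne0$, then $F(\mathrm it)=-N(\mathrm it)\ne0$. So $F$ has no zero on the imaginary axis. Moreover, $F(\mathrm it)$ stays in the closed lower half-plane for $t\ge0$ and in the closed upper half-plane for $t\le0$. Its argument thus changes by at most $2\pi$ in absolute value along the whole axis. This change equals $\pi$ times the difference between the numbers of zeros of $F$ in the left and in the right half-plane. Hence at most $2n+2$ zeros have a positive real part.

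One of them lies in $(r_0,\infty)$, because $F(r_0)=-N(r_0)<0$ and $F(y)\to\infty$ as $y\to\infty$. So $F$ has at most $2n+1$ zeros in $(0,r_0)$, and $E$ has at most $2n+1$ zeros in $(0,r_0^2)$. On $[r_0^2,\infty)$ the function $E$ is strictly increasing and has at most one zero. Thus $2M-1\le2n+2$, that is, $M\le n+1$.
\end{proof}

\section{Conclusions}

Among combinations of powers of the norm, a dimension-free bound on the number of strict local minimizers, such as the one for (p-RS), holds exactly as long as the regularizer is convex in $\|x\|^2$. Every nonconvex $\psi$ allows $n+2$ isolated global minimizers in each dimension $n\ge2$, and this is the exact worst case for the cubic-quartic model. For polynomials of degree at most $d$ in $\|x\|^2$, with $d\ge3$, the exact worst case is $n+2\lfloor(d-1)/2\rfloor$, so the dimension and the degree contribute additively.

Two questions remain. Our examples use widely separated scales, and we have not determined how many minimizers can occur when the data are well scaled. We also do not know whether the bound $3kn$ for real exponents can be replaced by $O(n+k)$.

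\end{document}
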